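# Feature Learning or Kernel Regime: The Dynamical Dichotomy for General Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Hu showed that a stable, nontrivial abc-parametrization of a multilayer perceptron either learns features at infinite width or follows kernel gradient descent, but never both. They proved this *Dynamical Dichotomy* for tanh and for sufficiently sharp smoothings of ReLU, and conjectured it for generic activations. We settle the question for every nonconstant activation whose derivative is either pseudo-Lipschitz, or bounded and almost everywhere continuous. This class contains ReLU itself, leaky ReLU, sigmoid, GELU, SiLU, sine and all nonconstant polynomials. The dichotomy holds if and only if the activation is not affine, and in the affine case we find all parametrizations that violate it. The characterizations of stability and nontriviality hold for the whole class.

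The proof rests on a signed combination of network outputs after at most two SGD steps. This combination vanishes under kernel gradient descent, while in a network it measures the squared change of the gradient. No test based on one step can do the same.

## 1 Introduction

A wide neural network can behave like a kernel method [6], or its hidden representations can change during training. Yang and Hu [11] determined which behavior occurs for each power-law scaling of the initialization and learning rate. Their classification underlies the Maximal Update Parametrization ($\mu$P).

That classification is proved only for tanh and for $\sigma$-gelu, a smoothed ReLU, with $\sigma$ small. The proof checks the signs of certain Gaussian integrals of the activation and its first three derivatives, and general activations are left open [11, Remark H.15]. We remove this restriction.

**abc-Parametrizations.** Consider a perceptron with $L\ge1$ hidden layers of width $n$, input $\xi\in\mathbb R^d$, and activation $\phi$:
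$$x^0=\xi,\qquad h^l=W^lx^{l-1},\quad x^l=\phi(h^l)\quad(1\le l\le L),\qquad f=W^{L+1}x^L\in\mathbb R .$$
An *abc-parametrization* writes $W^l=n^{-a_l}w^l$, draws the entries of $w^l$ independently from $\mathcal N(0,n^{-2b_l})$, and trains the $w^l$ by SGD with learning rate $\eta n^{-c}$. Depth and training time stay fixed as $n\to\infty$.

**A Sharp Dynamical Dichotomy.** Under a regularity condition on $\phi$ (Assumption 3.1), we prove:

> *If $\phi$ is not affine, every nontrivial stable abc-parametrization has exactly one of two properties: it admits feature learning, or it is in kernel regime. If $\phi$ is affine, both properties hold together precisely when a single hidden layer is the only layer that moves.*

**Key Theoretical Idea: A Two-Step Test.** The hard part is to exclude kernel behavior once the features move. Repeat one training input, and compare one long step with two consecutive steps of the same total size. Kernel gradient descent cannot distinguish them. For a network, a suitable combination of such comparisons completes a square, so that no cancellation between layers is possible. It remains to show that the first step changes the gradient, and this needs only that $\phi'$ is not constant.

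**Our Contributions**

1. We classify the stable, nontrivial, feature learning and kernel regime parametrizations for every activation in our class (Theorem 3.2), and obtain a necessary and sufficient condition for the dichotomy (Corollary 3.3).
2. We show that two steps on any nonzero input detect the failure of kernel dynamics (Theorem 4.1), and that one step can fail to (Section 3.1).
3. We show that when the initial readout is not negligible, *every* nonzero first step moves the features of every layer that can move (Theorem 3.4).
4. We treat in full the case of a negligible initial readout, which [11] discusses mainly in remarks.

## 2 Related Works

**Classification of Parametrizations.** The closest work is [11], whose definitions we use. It observes that a linear activation can violate the dichotomy. It excludes kernel behavior through the third derivative of the first-step output in the learning rate. Section 3.1 shows that this method cannot cover all nonlinear activations.

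Yang and Littwin [12] extend the dichotomy to entrywise optimizers such as Adam, for smooth "relu-like" activations (their Assumption 2.8.2). They too expect the result to hold for generic activations and for ReLU. We confirm this for SGD, and do not treat adaptive optimizers. The recent analysis of deep perceptrons by Zhu and Li [13] still assumes tanh or $\sigma$-gelu.

**Features under $\mu$P.** Chen, Yang, Zhao and Gu [3] prove that features remain linearly independent under $\mu$P, for twice differentiable activations and data satisfying nondegeneracy conditions. They pass nondegeneracy between layers through the covariances of the limiting Gaussian variables. Lemma A.6 uses the same mechanism.

**Constancy of the Tangent Kernel.** Chizat, Oyallon and Bach [4] explain kernel behavior by linearization. Liu, Zhu and Belkin [7, Proposition 2.2] prove that a differentiable model whose tangent kernel is constant on all of parameter space is linear in its parameters. Behind this is a classical fact about the eikonal equation: a gradient field of constant length has straight flow lines. Our test is a local, discrete version of that fact. It needs only outputs reached in two steps, and it survives the width limit.

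**Technical Assumptions.** We use the Master Theorems of Tensor Programs [10, 11] as stated in Appendix A.2. Altrock and Dereich [1] give quantitative $\mu$P limits for $C^1$ activations. Bergna et al. [2] handle ReLU by assuming that preactivations put no mass at the kink. We prove this property at the few states where we need it.

## 3 Feature Learning vs Kernel Behavior

A *training routine* consists of $\eta$, a sequence $(\xi_t,y_t)_{t\ge0}$, and a loss $\mathcal L$ that is continuously differentiable in the prediction. We call
$$s_t=-\eta\,\mathcal L'(f_t(\xi_t),y_t)$$
the *step* at time $t$. With $\mathcal L(f,y)=-yf$ and $\eta=1$ we have $s_t=y_t$, so any sequence of steps can be prescribed. For a fixed input $\xi$, let $f[s]$ be the output at $\xi$ after one step $s$ on $\xi$, and let $f[s,\varepsilon]$ be the output after a further step $\varepsilon$ on $\xi$.

### 3.1 Motivating Examples: Linear and Quadratic Activations

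Take $f(\xi)=\frac1n\sum_\alpha V_\alpha\phi(U_\alpha^\top\xi)$ with standard Gaussian weights. Freeze $V$, and let a step $s$ on $\xi$ add $sV_\alpha\phi'(U_\alpha^\top\xi)\xi$ to $U_\alpha$. This is the mean field scaling with only the first layer trained. For the computations below take $d=1$ and $\xi=1$.

**Linear Activation.** For $\phi(z)=z$, each step adds $sV$ to the features and $s+o(1)$ to the output. The features move, yet the output follows kernel gradient descent. This is the exception noted in [11].

**Quadratic Activation.** For $\phi(z)=z^2$, a step multiplies $U_\alpha$ by $1+2sV_\alpha$. By the law of large numbers,
$$f[s]\to4s,\qquad f[s,\varepsilon]\to4(s+\varepsilon)+48s\varepsilon(s+\varepsilon).$$
More generally, one step on any $\xi$ gives limiting output $4s(\xi^\top\zeta)^2$ at any $\zeta$. The first step is therefore exactly a kernel step, for every learning rate and all inputs. Only the second step reveals the difference.

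### 3.2 Classification of abc-Parametrizations

A function $\psi$ is *pseudo-Lipschitz* if $|\psi(z)-\psi(z')|\le C|z-z'|(1+|z|^p+|z'|^p)$ for some $C,p$.

**Assumption 3.1.** The activation $\phi$ is nonconstant and locally Lipschitz. Backpropagation uses a Borel function $\phi'$ that equals the derivative wherever the derivative exists. At least one of the following holds:

- **(A)** $\phi'$ is pseudo-Lipschitz;
- **(B)** $\phi'$ is bounded and continuous at Lebesgue-almost every point.

We assume this throughout. Class (A) is the class for which [11] constructs infinite-width limits. Class (B) adds ReLU, leaky ReLU, hard tanh, SELU and the absolute value, with any choice of $\phi'$ at the kinks.

**Notation and Setup.** For $u\in\mathbb R^n$ write $\|u\|^2=u^\top u/n$. Different widths are initialized independently, and limits are almost sure unless stated otherwise. Put
$$\beta=a_{L+1}+b_{L+1},\qquad\gamma=2a_{L+1}+c,\qquad\mu=\min(\beta,\gamma),$$
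$$r_l=\mu+c-1+2a_l+\mathbb 1(l=1)\quad(l\le L),\qquad r_{L+1}=\gamma-\mu,$$
$$r=\min_{l\le L}r_l,\qquad\nu=\min(\beta+r,\gamma).$$
Layer $l$ moves at relative speed $n^{-r_l}$. The set of *active layers* is $S=\{l\le L+1:r_l=0\}$. When $r=0$ we write $\ell=\min S$, so that $\ell\le L$. A parametrization is *lagged* if $\beta>\gamma$, meaning that the initial readout is negligible compared with its first update.

Following [11], a parametrization

- is **stable** if, for $\xi\ne0$, the norms $\|h_0^l(\xi)\|,\|x_0^l(\xi)\|$ are $\Theta(1)$ and $\mathbb Ef_0(\xi)^2=O(1)$, and if $\|h_t^l\|,\|x_t^l\|,f_t$ are $O(1)$ for every routine, time and input;
- is **trivial** if $f_t-f_0\to0$ for every routine, time and input;
- **learns the features of layer $l$** if $\liminf\|x_t^l(\xi)-x_0^l(\xi)\|>0$ for some routine, $t$ and $\xi$, and **fixes** them if this norm always tends to $0$ (and likewise for the *prefeatures* $h^l$);
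- **admits feature learning** if it learns the features of some layer;
- is **in kernel regime** if there is a positive semidefinite kernel $K$ such that, for every routine, the outputs converge in finite-dimensional distributions to a process satisfying
$$\mathring f_{t+1}(\zeta)=\mathring f_t(\zeta)-\eta K(\zeta,\xi_t)\,\mathcal L'(\mathring f_t(\xi_t),y_t).\tag{1}$$

When $\beta=1/2$ the initial output remains random, and [11] lets bounds depend on it. Accordingly, almost sure statements about training are understood, for each fixed $R$, along the widths at which $|f_0|\le R$ on the finitely many inputs involved. When $\beta>1/2$ we have $f_0\to0$, and this is no restriction.

**Theorem 3.2 (Classification).**

1. *An abc-parametrization is stable iff $r\ge0$, $\nu\ge1$, and*
$$a_1+b_1=0,\qquad a_l+b_l=\tfrac12\quad(2\le l\le L),\qquad\beta\ge\tfrac12.\tag{2}$$
2. *A stable parametrization is nontrivial iff $\nu=1$.*
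3. *A stable parametrization fixes the features and prefeatures of layer $l$ if $\min_{m\le l}r_m>0$, and learns both otherwise. In particular, it admits feature learning iff $r=0$.*
4. *A nontrivial stable parametrization is in kernel regime iff either $r>0$, or $\phi$ is affine and $|S|=1$.*

**Corollary 3.3 (Sharp Dynamical Dichotomy).** *For every depth $L$, the following are equivalent:*

- *$\phi$ is not affine;*
- *every nontrivial stable abc-parametrization either admits feature learning or is in kernel regime, but not both.*

Stability with $r=0$ forces $\beta\ge1$. So the standard and neural tangent parametrizations, which have $\beta=1/2$, cannot stably learn features with any of these activations.

**Feature Learning for Every First Step.** The definition of feature learning asks for only one routine. Usually much more is true.

**Theorem 3.4.** *Consider a stable parametrization with $r=0$ that is not lagged, such as $\mu$P. For every routine with $\xi_0\ne0$ and $\eta\mathcal L'(0,y_0)\ne0$, and every $l\in[\ell,L]$, the norm $\|x_1^l(\xi_0)-x_0^l(\xi_0)\|$ converges to a positive constant.*

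**Feature Kernel Evolution.** The *feature kernel* of layer $l$ is $x_t^l(\xi)^\top x_t^l(\zeta)/n$, and the *prefeature kernel* is defined with $h^l$. A kernel *evolves* if, for some routine, time and inputs, its change stays bounded away from $0$.

**Proposition 3.5.** *In a stable parametrization with $r=0$, the prefeature kernel of layer $\ell$ evolves. The feature kernel of layer $L$ evolves if any of the following holds:*

- *(a) the parametrization is lagged;*
- *(b) $|\phi(z)|\to\infty$ as $z\to+\infty$, or as $z\to-\infty$;*
- *(c) $\phi(0)=0$, and $\phi'$ is continuous and nonzero at $0$.*

Conditions (b) and (c) cover both activations of [11], as well as ReLU, GELU, SiLU, sine and polynomials. We do not know whether the last feature kernel evolves for every activation in Assumption 3.1. The dichotomy does not depend on this.

## 4 The Two-Step Test

Fix an input and define
$$\mathcal E(s,\varepsilon)=f[s,\varepsilon]-2f[s+\varepsilon]+f[s]+f[\varepsilon]-f_0 .$$
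Under kernel gradient descent the output changes by a constant times the sum of the steps, so $\mathcal E=0$.

For intuition, consider a smooth model with gradient $G^0$ at initialization and $G^s$ after the step $s$. To first order in $\varepsilon$,
$$f[s,\varepsilon]-f[s]\approx\varepsilon\|G^s\|^2,\qquad f[s+\varepsilon]-f[s]\approx\varepsilon\langle G^s,G^0\rangle,\qquad f[\varepsilon]-f_0\approx\varepsilon\|G^0\|^2 .$$
Hence $\mathcal E\approx\varepsilon\|G^s-G^0\|^2$. The next theorem makes this exact at infinite width, including for activations with kinks.

**Theorem 4.1 (Two-Step Test).** *Consider a nontrivial stable parametrization with $r=0$. For every input $\xi\ne0$ and every $s\ne0$ there is a constant $\Gamma(s)\ge0$ such that*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\left|\frac{\mathcal E(s,\varepsilon)}{\varepsilon}-\Gamma(s)\right|=0 .$$
*Moreover, $\Gamma(s)=0$ iff $\phi$ is affine and $|S|=1$.*

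The constant $\Gamma(s)$ is the limiting squared change of the normalized gradient of the active layers. In the quadratic example, $\Gamma(s)=48s^2$.

## 5 Conclusion

Within Assumption 3.1, the Dynamical Dichotomy requires nothing of the activation except that it is not affine. The stability and nontriviality conditions do not depend on the activation at all. The argument uses limit calculations only at initialization and after one step, together with bounds that hold at all fixed times. In particular, for nonsmooth activations with $r=0$ it neither needs nor constructs the limit at later times. Adaptive optimizers, and the last feature kernel outside Proposition 3.5, remain to be treated.

## References

1. F. Altrock, S. Dereich. Maximal-update limits of neural networks: operator representations, sample path regularity and uniform coupling bounds. arXiv:2612.28452.
2. R. Bergna, F. Ruiz Mazo, N. Felicioni, J. M. Hernández-Lobato, K. Ciosek. $\sigma$Transfer: uncertainty transfer from small to large networks under $\mu$P. arXiv:2610.11668.
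3. Z. Chen, G. Yang, Q. Zhao, Q. Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. ICML 2025. arXiv:2503.09565.
4. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.
5. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
6. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.
7. C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS 2020. arXiv:2010.01092.
8. G. Yang. Tensor Programs I: wide feedforward or recurrent neural networks of any architecture are Gaussian processes. arXiv:1910.12478.
9. G. Yang. Tensor Programs II: neural tangent kernel for any architecture. arXiv:2006.14548.
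10. G. Yang. Tensor Programs III: neural matrix laws. arXiv:2009.10685.
11. G. Yang, E. J. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522.
12. G. Yang, E. Littwin. Tensor Programs IVb: adaptive optimization in the infinite-width limit. arXiv:2308.01814.
13. T. Zhu, J. Li. $\mu$AP: feature learning with standard attention in the infinite-width limit. arXiv:2612.50218.

## Appendix A: Proofs of Main Results

We first write output differences as exact inner products (A.1) and show that these depend continuously on the weights (A.2–A.3). We then compute limits at three reference states (A.4). The remaining sections treat stability, the kernel regime and the case $r=0$. Condition (2) is assumed everywhere except where we prove its necessity.

### A.1 Normalized Dynamics

Give $\mathbb R^n$ the inner product $\langle u,w\rangle=u^\top w/n$, and $\mathbb R^d$ the Euclidean one. Let $\|u\|_p^p=\frac1n\sum_\alpha|u_\alpha|^p$. Let $u\otimes w$ be the map $z\mapsto\langle w,z\rangle u$. Matrices carry the induced operator norm and Hilbert–Schmidt inner product. Thus $\langle u\otimes w,M\rangle=\langle u,Mw\rangle$, and both norms of $u\otimes w$ equal $\|u\|\|w\|$.

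A *state* is $\mathbf W=(W^1,\dots,W^L,v)$, where $v=n^\mu(W^{L+1})^\top$. Its components are written $\mathbf W^1,\dots,\mathbf W^{L+1}$. We have
$$f=n^{1-\mu}\langle v,x^L\rangle,\qquad v_0=n^{-\kappa}g,\qquad\kappa=\beta-\mu\ge0,$$
with $g$ standard Gaussian. The parametrization is lagged iff $\kappa>0$, and then $r_{L+1}=0$. The distance between states is $\sum_{l\le L}\|W^l-W'^l\|_{\rm op}+\|v-v'\|$.

For a state and an input, set
$$dx^L=v,\qquad dh^l=\phi'(h^l)\odot dx^l,\qquad dx^{l-1}=W^{l\top}dh^l,$$
$$G_l=dh^l\otimes x^{l-1}\quad(l\le L),\qquad G_{L+1}=x^L.$$
Backpropagation gives $\nabla_{h^l}f=n^{-\mu}dh^l$, so SGD reads
$$\mathbf W_{t+1}^l=\mathbf W_t^l+s_t\,n^{-r_l}\,G_l(\mathbf W_t;\xi_t),\qquad1\le l\le L+1.\tag{3}$$

To avoid differentiating through kinks, we use divided differences. Let $\bar\phi(z,z')=\int_0^1\phi'(z+\tau(z'-z))\,d\tau$. For two states $\mathbf W,\mathbf W'$ and one input, define
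$$\overline{dx}^L=v',\qquad\overline{dh}^l=\bar\phi(h^l,h'^l)\odot\overline{dx}^l,\qquad\overline{dx}^{l-1}=W'^{l\top}\overline{dh}^l,$$
and put $\bar G_l=\overline{dh}^l\otimes x^{l-1}$ and $\bar G_{L+1}=x^L$. If $\mathbf W'=\mathbf W$, these are the ordinary backpropagated quantities.

**Lemma A.1.** *For $l\le L$,*
$$\langle\overline{dx}^l,x'^l-x^l\rangle=\langle\overline{dh}^l,h'^l-h^l\rangle=\sum_{m\le l}\langle\bar G_m,W'^m-W^m\rangle.\tag{4}$$
*Moreover,*
$$f'-f=n^{1-\mu}\sum_{m\le L+1}\langle\bar G_m,\mathbf W'^m-\mathbf W^m\rangle.\tag{5}$$

*Proof.* We have $x'^l-x^l=\bar\phi(h^l,h'^l)\odot(h'^l-h^l)$ and $h'^l-h^l=W'^l(x'^{l-1}-x^{l-1})+(W'^l-W^l)x^{l-1}$. Induction on $l$ gives (4). For (5), use $\langle v',x'^L\rangle-\langle v,x^L\rangle=\langle v',x'^L-x^L\rangle+\langle v'-v,x^L\rangle$. ∎

### A.2 The Master Theorems

A *program* starts from the columns of $W_0^1$, the vector $g$, and the matrices $W_0^2,\dots,W_0^L$, whose entries are $\mathcal N(0,1/n)$. It creates vectors by coordinatewise maps and by multiplication with these matrices or their transposes. It may also use scalars as parameters of its maps. These are either given initially or obtained by averaging coordinates.

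Each vector $z$ is assigned a random variable $Z^z$. Coordinatewise maps act on these variables, with scalars replaced by their limits. For a matrix or transpose $W$, one sets $Z^{Wx}=\hat Z^{Wx}+\dot Z^{Wx}$, where:

- The $\hat Z^{Wx}$ are centered and jointly Gaussian, with $\operatorname{Cov}(\hat Z^{Wx},\hat Z^{Wy})=\mathbb EZ^xZ^y$. The families belonging to different matrices, to a matrix and its transpose, and to the initial vectors are independent.
- $\dot Z^{Wx}$ is a deterministic linear combination of the $Z^y$ for which $W^\top y$ was computed earlier. It is zero if $Z^x$ is uncorrelated with all the corresponding $\hat Z^{W^\top y}$ [10, Remark 2.12].

We use the convergence $\frac1n\sum_\alpha\psi(z_\alpha^1,\dots,z_\alpha^j)\to\mathbb E\psi(Z^{z^1},\dots,Z^{z^j})$, which holds almost surely in two settings.

- **(M1)** [11, Theorem 7.4]. All maps, including $\psi$, are pseudo-Lipschitz jointly in coordinates and parameters. The initial scalars, which may depend on the weights, converge almost surely to constants.
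- **(M2)** [10, Theorem 2.10]. There are no scalars, and all maps, including $\psi$, are polynomially bounded. No continuity is required.

We also use that $\|W_0^l\|_{\rm op}$ is almost surely bounded as $n\to\infty$ [5].

### A.3 Uniform Bounds and Continuity

Let $\mathbf A=(W_0^1,\dots,W_0^L,g)$. Fix a finite set $\mathcal X$ of inputs and integers $T,R\ge1$. A *generalized step* on an input of $\mathcal X$ is an update
$$W^l\leftarrow W^l+p_lG_l\quad(l\le L),\qquad v\leftarrow p_0v+p_{L+1}x^L,\qquad p\in[-R,R]^{L+2}.$$
Let $\mathcal R$ be the set of states reachable from $\mathbf A$ in $T$ such steps. We enlarge $\mathcal X,T,R$ as needed. The initial state lies in $\mathcal R$. When $r\ge0$, so does any state reached by finitely many bounded SGD steps.

**Lemma A.2.** *Almost surely, the norms $\|W^l\|_{\rm op}$ and the norms of $v,h^l,x^l,\overline{dx}^l,\overline{dh}^l$ are bounded as $n\to\infty$, uniformly over pairs of states in $\mathcal R$ and inputs in $\mathcal X$. Under (A), the same holds for every $\|\cdot\|_p$ norm of these vectors.*

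*Proof.* Under (B), $\phi$ has linear growth and $\bar\phi$ is bounded. Bounds on the weights then bound all the vectors, and these bound the weights after the next step. Induct on the number of steps.

Under (A), fix the inputs used along two trajectories, for which there are finitely many choices. A trained matrix is the initial matrix plus finitely many terms $p_l\,dh^l\otimes x^{l-1}$. So all the listed vectors belong to a program with pseudo-Lipschitz maps, whose initial scalars are the list $\mathbf p$ of all step coefficients. Let $M_n(\mathbf p)$ be an even empirical moment of one such vector. It is continuous in $\mathbf p$.

Fix $\mathbf p^*$, and let $M$ be the limit of $M_n(\mathbf p^*)$ given by (M1). Consider the events
$$E_n(\delta)=\Big\{\max_{|\mathbf p-\mathbf p^*|\le\delta}M_n(\mathbf p)>M+1\Big\}.$$
Suppose that $\sum_n\mathbb P(E_n(\delta))=\infty$ for all $\delta>0$. Choose $\delta_n\to0$ slowly enough that $\sum_n\mathbb P(E_n(\delta_n))=\infty$. The widths are independent, so almost surely infinitely many $E_n(\delta_n)$ occur. But a measurable maximizer $\mathbf p^n$ over the ball of radius $\delta_n$ converges to $\mathbf p^*$, and (M1) gives $M_n(\mathbf p^n)\to M$. This is a contradiction.

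Hence the series converges for some $\delta>0$, and $M_n$ is almost surely eventually bounded on a neighborhood of $\mathbf p^*$. Compactness gives the uniform bound. The operator norms are bounded by summing the rank-one updates. ∎

Call a sequence of vectors $u$ *square-uniformly integrable* if
$$\lim_{M\to\infty}\limsup_n\frac1n\sum_\alpha u_\alpha^2\,\mathbb 1(|u_\alpha|>M)=0.$$
This follows from a bound on $\|u\|_4$, and it is preserved by perturbations of norm $o(1)$.

**Lemma A.3.** *Assume (B). Suppose the empirical law of $h$ converges weakly to an absolutely continuous law, and $u$ is square-uniformly integrable. If $\|h'-h\|+\|h''-h\|+\|u'-u\|\to0$, then*
$$\|\bar\phi(h',h'')\odot u'-\phi'(h)\odot u\|\to0.$$

*Proof.* Fix $\epsilon>0$. Let $C_\delta$ be the closure of the set of $z$ such that $\phi'$ oscillates by more than $\epsilon$ on $(z-\delta,z+\delta)$. As $\delta\downarrow0$, these sets decrease to a set of discontinuity points of $\phi'$, which is null. By the portmanteau theorem, the limiting upper fraction of coordinates with $h_\alpha\in C_\delta$ tends to $0$ with $\delta$. For fixed $\delta$, the fraction with $|h'_\alpha-h_\alpha|\ge\delta$ or $|h''_\alpha-h_\alpha|\ge\delta$ tends to $0$.

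At all other coordinates, $|\bar\phi(h'_\alpha,h''_\alpha)-\phi'(h_\alpha)|\le\epsilon$. Since $\phi'$ is bounded and $u$ is square-uniformly integrable, $\|(\bar\phi(h',h'')-\phi'(h))\odot u\|\to0$. The remaining term is $O(\|u'-u\|)$. ∎

A sequence of states in $\mathcal R$ is *regular* at an input if two conditions hold for every $l$. First, $dx^l$ is square-uniformly integrable. Second, either the empirical law of $h^l$ converges weakly to an absolutely continuous law, or $h^l=0$ for all values of the weights. The last alternative is needed only for the input $0$.

**Lemma A.4.** *Almost surely, the following hold for all sequences of states in $\mathcal R$, at each input in $\mathcal X$.*

1. *If $\|W^m-W'^m\|_{\rm op}\to0$ for $m\le l$, then $\|h^l-h'^l\|+\|x^l-x'^l\|\to0$.*
2. *If $\mathbf P$ is regular, and $\mathbf W,\mathbf W'$ are at distance $o(1)$ from $\mathbf P$, then $\overline{dh}^l(\mathbf W,\mathbf W')-dh^l(\mathbf P)$ and $\bar G_l(\mathbf W,\mathbf W')-G_l(\mathbf P)$ tend to $0$ in norm.*

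*Proof.* Use induction up the layers for part 1 and down the layers for part 2. Matrix products are controlled by Lemma A.2, so only the coordinatewise operations need attention.

Under (B), $\phi$ is Lipschitz, and Lemma A.3 handles multiplication by $\bar\phi$. If $h^l$ vanishes for all weights, that multiplier is constant.

Under (A), a sequence that tends to $0$ in $\|\cdot\|$ and is bounded in every $\|\cdot\|_p$ tends to $0$ in every $\|\cdot\|_p$, by interpolation. Hölder's inequality then handles the pseudo-Lipschitz maps $\phi$ and $(z,z',u)\mapsto\bar\phi(z,z')u$. ∎

Write $o_\varepsilon(1)$ for a quantity whose $\limsup_n$ in absolute value tends to $0$ as $\varepsilon\to0$. The proof of Lemma A.4 also works along subsequences of widths. By a diagonal argument, distances $O(\varepsilon)+o(1)$ in its hypotheses therefore give errors $o_\varepsilon(1)$ in its conclusions. The upper limits in question are almost surely constant by Kolmogorov's zero-one law, so "sufficiently small $\varepsilon$" can be chosen deterministically.

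### A.4 Limits at Three Reference States

Fix $\xi\ne0$. Besides $\mathbf A$, we use the states
$$\mathbf B(s)=(W_0^1,\dots,W_0^L,\ s\,x_0^L(\xi)),\qquad\mathbf C(s)=\mathbf A+s\big(\mathbb 1(l\in S)\,G_l(\mathbf A;\xi)\big)_{l\le L+1}.$$
Define $q_1=|\xi|^2$, $H^l\sim\mathcal N(0,q_l)$ and $q_{l+1}=\mathbb E\phi(H^l)^2$. Since $\phi$ is nonconstant and locally Lipschitz, each of $\phi$, $\phi'$ and $\phi\phi'=(\phi^2/2)'$ is nonzero on a set of positive measure. In particular every $q_l$ is positive.

The calculation at $\mathbf A$ in the next lemma is the standard one of [8, 9].

**Lemma A.5.** *The state $\mathbf A$ is regular at every input, and the limits*
$$K_l(\zeta,\zeta')=\lim\langle G_l(\mathbf A;\zeta),G_l(\mathbf A;\zeta')\rangle$$
*exist. Every $\mathbf B(s)$ is regular at $\xi$. At the input $\xi$, all $\|dh^l\|$ and $\|G_l\|$ have positive limits at $\mathbf A$, and at $\mathbf B(s)$ for $s\ne0$.*

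*Proof.* These forward and backward passes are programs without scalars, so (M2) gives the limits and bounded fourth moments. At $\xi$, the vector $h^l$ has limit variable $H^l$. At the input $0$ we have $h^1=0$ for all weights. The higher layers then also vanish for all weights if $\phi(0)=0$, and have nondegenerate Gaussian limits otherwise. This proves regularity.

At $\mathbf A$, the limit $D^l$ of $dx^l$ is a centered Gaussian independent of $H^l$. This is clear for $l=L$. If it holds for $l+1$, then $\phi'(H^{l+1})D^{l+1}$ is uncorrelated with $H^{l+1}$. So the $\dot Z$ term vanishes, and $D^l$ is Gaussian with variance $\mathbb E\phi'(H^{l+1})^2\,\mathbb E(D^{l+1})^2>0$.

At $\mathbf B(s)$, the limit of $dh^L$ is $s\phi(H^L)\phi'(H^L)$, which is not almost surely zero. For $l<L$, the limit of $dx^l$ is a multiple of $\phi(H^l)$ plus a Gaussian independent of $H^l$. The variance of that Gaussian is $\lim\|dh^{l+1}\|^2$, which is positive by induction. Hence $\lim\|dh^l\|>0$.

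Finally, $\|G_l\|=\|dh^l\|\|x^{l-1}\|$ for $l\le L$, and $\|G_{L+1}\|=\|x^L\|$. ∎

In the next lemma the input is $\xi$, and the subscripts $0$ and $1$ refer to $\mathbf A$ and $\mathbf C(s)$. Capital letters denote limit variables. Thus $X_0^l=\phi(H^l)$ and $dH_0^l=\phi'(H^l)D^l$.

**Lemma A.6.** *Let $r=0$ and $s\ne0$. Then $\mathbf C(s)$ is regular at $\xi$, and inner products among the vectors of each layer at the two states converge to those of their limit variables. Moreover:*

1. *For $l\in[\ell,L]$, the variable $X_1^l$ is not almost surely a function of $H^l$.*
2. *The limit of $\sum_{l\in S}\|G_l(\mathbf C(s))-G_l(\mathbf A)\|^2$ is zero iff $\phi$ is affine and $|S|=1$.*

*Proof.*

**Limit variables.** Each hidden matrix is used four times, in the order $W_0^lx_0^{l-1}$, $W_0^{l\top}dh_0^l$, $W_0^lx_1^{l-1}$, $W_0^{l\top}dh_1^l$. The rank-one update adds a multiple of $dh_0^l$ to $h_1^l$, and a multiple of $x_0^{l-1}$ to $dx_1^{l-1}$. The rules of A.2 therefore give constants $\lambda_l,\lambda_l',\lambda_l''$ with
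$$H_1^l=\hat H^l+\lambda_l\phi'(H^l)D^l,\qquad dX_1^l=\hat D^l+\lambda_l'\phi(H^l)+\lambda_l''\phi(H_1^l).\tag{6}$$
Here $(H^l,\hat H^l)$ and $(D^l,\hat D^l)$ are independent centered Gaussian pairs.

- For $l\ge2$, the covariance matrix of the first pair is the Gram matrix of $(X_0^{l-1},X_1^{l-1})$.
- For $l<L$, that of the second pair is the Gram matrix of $(dH_0^{l+1},dH_1^{l+1})$. For $l=L$ we have $\hat D^L=D^L$.
- The layers below $\ell$ do not move. Hence $\hat H^l=H^l$ for $l\le\ell$, $\lambda_l=0$ for $l<\ell$, and $\lambda_\ell=sq_\ell\ne0$.

**Forward induction.** Given $H^l$, the variable $H_1^l$ is Gaussian with variance
$$\tau_l^2+\lambda_l^2\,\phi'(H^l)^2\,\mathbb E(D^l)^2,\qquad\tau_l^2=\operatorname{Var}(\hat H^l\mid H^l).\tag{7}$$
For $l=\ell$, this is positive on the event $\phi'(H^\ell)\ne0$, which has positive probability.

Whenever (7) is positive with positive probability, $X_1^l=\phi(H_1^l)$ is not a function of $H^l$, because $\phi$ is nonconstant. In particular $X_1^l$ is not a multiple of $X_0^l$. If $l<L$, it follows that
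$$\tau_{l+1}=\operatorname{dist}_{L^2}(X_1^l,\mathbb RX_0^l)>0.$$
By induction, (7) is always positive for $l>\ell$. This proves part 1. It also shows that $\mathbb P(\phi'(H_1^l)\ne0)>0$ for $l\ge\ell$.

Every $H_1^l$ has an absolutely continuous law. For $l>\ell$ this follows from (7). For $l<\ell$ we have $H_1^l=H^l$. For $l=\ell$, the conditional variance is positive where $\phi'(H^\ell)\ne0$, and $H_1^\ell=H^\ell$ elsewhere.

**Convergence.** Under (A), apply (M1). Under (B), run the same computation, but replace each empirical inner product by its limit in the part of the program already built. The resulting program has no scalars, so (M2) applies to it, with the same limit variables.

By induction along the program, each true vector differs from its replacement by $o(1)$ in norm. This is immediate for matrix products, inner products, linear combinations and the Lipschitz map $\phi$. The two initial passes are identical. The only other operation is $dh_1^l=\phi'(h_1^l)\odot dx_1^l$. Here Lemma A.3 applies to the replacement vectors, since $H_1^l$ is absolutely continuous and their fourth moments are bounded. Regularity and convergence of inner products follow.

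**Part 2 when $|S|\ge2$.** Let $m=\max S>\ell$. If $m=L+1$, then $G_m=x^L$ changes by part 1. Otherwise,
$$\|dh_1^m\otimes x_1^{m-1}-dh_0^m\otimes x_0^{m-1}\|\ge\|dh_0^m\|\operatorname{dist}(x_0^{m-1},\mathbb Rx_1^{m-1}).$$
The right side has a positive limit, because $X_0^{m-1}$ and $X_1^{m-1}$ are linearly independent by part 1.

**Part 2 when $S=\{\ell\}$.** If $\phi$ is affine, $G_\ell$ does not depend on $W^\ell$, so the difference is zero.

Suppose $\phi$ is not affine, so that $\phi'$ is not almost everywhere constant. We show by downward induction that
$$dH_1^l\notin\mathbb R\,dH_0^l\qquad(\ell\le l\le L).\tag{8}$$
The readout has not moved, so $dH_1^L=\phi'(H_1^L)D^L$. If this were a multiple of $\phi'(H^L)D^L$, then $\phi'(H_1^L)$ would be a function of $H^L$, since $D^L\ne0$ almost surely. This is impossible, because the conditional variance (7) is positive with positive probability.

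Suppose (8) holds for $l+1$. Then $\hat D^l=\alpha D^l+\tau N$, where $\tau>0$ and $N$ is a standard Gaussian independent of $(H^l,\hat H^l,D^l)$. By (6),
$$dH_1^l=\tau\,\phi'(H_1^l)\,N+\text{a function of }(H^l,\hat H^l,D^l).$$
The coefficient of $N$ is nonzero with positive probability. So $dH_1^l$ is not a function of that triple, whereas $dH_0^l$ is. This proves (8).

Finally, $G_\ell(\mathbf C(s))-G_\ell(\mathbf A)=(dh_1^\ell-dh_0^\ell)\otimes x_0^{\ell-1}$, and its norm has a positive limit by (8). ∎

### A.5 Stability and Nontriviality

**Proposition A.7.** *Parts 1 and 2 of Theorem 3.2 hold.*

*Proof.*

**Initialization.** This step is as in [11]. Given the earlier layers, $h_0^l$ has independent centered Gaussian coordinates. Their variance is $n^{-2(a_1+b_1)}|\xi|^2$ for $l=1$, and $n^{1-2(a_l+b_l)}\|x_0^{l-1}\|^2$ for $l\ge2$. So the first violated equality in (2) sends $\|h_0^l\|$ to $0$ or $\infty$.

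If the equalities hold, then $\|h_0^l\|^2\to q_l$ and $\|x_0^l\|^2\to q_{l+1}$. Also $\mathbb Ef_0^2=n^{1-2\beta}\,\mathbb E\|x_0^L\|^2$. The last expectation is bounded above by the polynomial growth of $\phi$, and below by Fatou's lemma. Thus (2) is equivalent to stability at initialization.

Under (2), Fatou's lemma also gives $\liminf|f_0(\xi)|<\infty$. Therefore divergence along all widths, as established below, contradicts stability also when $\beta=1/2$.

**Upper bounds.** Let $r\ge0$. Then $\min_{l\le L+1}(\mu+r_l)=\nu$. By (3) and (5),
$$f_{t+1}(\zeta)-f_t(\zeta)=s_t\sum_{l\le L+1}n^{1-\mu-r_l}\big\langle\bar G_l(\mathbf W_t,\mathbf W_{t+1};\zeta),\,G_l(\mathbf W_t;\xi_t)\big\rangle.\tag{9}$$
Suppose $\nu\ge1$. If the outputs up to time $t$ are bounded, so are $s_0,\dots,s_t$. Then $\mathbf W_{t+1}\in\mathcal R$, and Lemma A.2 bounds its features and makes (9) of order $O(n^{1-\nu})$. By induction the parametrization is stable, and it is trivial if $\nu>1$.

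**Lower bound on the output.** Still let $r\ge0$. The initial state is within $o(1)$ of a regular state $\mathbf P$, namely $\mathbf B(0)$ in the lagged case and $\mathbf A$ otherwise. Take one step $\varepsilon$ on $\xi\ne0$. By (9) and Lemma A.4,
$$f[\varepsilon]-f_0=\varepsilon\,n^{1-\nu}\Big(\sum_{l:\,\mu+r_l=\nu}\|G_l(\mathbf P)\|^2+o_\varepsilon(1)\Big).$$
The sum has a positive limit. For $\mathbf P=\mathbf A$ this is Lemma A.5. In the lagged case, the sum contains $\|G_{L+1}\|^2\to q_{L+1}$. Fixing a small $\varepsilon>0$ proves nontriviality if $\nu=1$ and instability if $\nu<1$.

**Instability when $r<0$.** A first step $s$ on $\xi$ changes $W^l$ by $s\,n^{-r_l-\kappa}G_l(\mathbf A)$ for $l\le L$.

Suppose first that $r+\kappa<0$, and let $m$ be the least index with $r_m+\kappa<0$. After the step, the layers below $m$ agree with those of a state in $\mathcal R$ at distance $O(s)$ from $\mathbf A$. Hence $\langle x_0^{m-1},x_1^{m-1}\rangle=q_m+o_s(1)$. We have
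$$h_1^m=W_0^mx_1^{m-1}+s\,n^{-r_m-\kappa}\langle x_0^{m-1},x_1^{m-1}\rangle\,dh^m(\mathbf A).$$
The first term is bounded. For small $s>0$, the second diverges in norm by Lemma A.5.

Now suppose $r<0\le r+\kappa$, so that the parametrization is lagged and $\mathbf W_1\in\mathcal R$. Dividing the readout of $\mathbf W_1$ by $s$ gives a state in $\mathcal R$ at distance $O(s)+o(1)$ from $\mathbf B(1)$. Backpropagation is linear in the readout. So Lemmas A.4 and A.5 let us fix a small $s>0$ for which all $\|dh_1^l\|$ and $\|x_1^l\|$ have positive lower limits.

Take a second step $\varepsilon$, and let $m$ be the least index with $r_m<0$. Then
$$h_2^m=W_1^mx_2^{m-1}+\varepsilon\,n^{-r_m}\langle x_1^{m-1},x_2^{m-1}\rangle\,dh_1^m .$$
As before, the first term is bounded and the inner product is $\|x_1^{m-1}\|^2+o_\varepsilon(1)$. For small $\varepsilon>0$, $\|h_2^m\|\to\infty$. ∎

### A.6 The Kernel Cases

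**Proposition A.8.** *A nontrivial stable parametrization is in kernel regime if $r>0$, or if $\phi$ is affine and $|S|=1$. The kernel is $K=\sum_{l:\,\mu+r_l=1}K_l$.*

*Proof.* Each $K_l$ is positive semidefinite, being a limit of Gram matrices. We claim that for each $l$ with $\mu+r_l=1$, the inner product in (9) converges to $K_l(\zeta,\xi_t)$. The other terms of (9) vanish in the limit. There are three cases.

- If $r>0$ and $r_{L+1}>0$, the parametrization is not lagged and every $\mathbf W_t$ is within $o(1)$ of $\mathbf A$. Apply Lemma A.4(2).
- If $r>0$ and $r_{L+1}=0$, then $\mu=\gamma\ge1$, so only $l=L+1$ occurs. That term involves only $x^L$. Apply Lemma A.4(1).
- If $r=0$, $\phi$ is affine and $S=\{\ell\}$, then the parametrization is not lagged, $\mu=1$, and only $l=\ell$ occurs. Since $\phi'$ is constant, $\bar G_\ell$ and $G_\ell$ are built from the weights of the other layers alone. Those weights stay within $o(1)$ of their values at $\mathbf A$, and all operator norms are bounded.

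Thus $f_{t+1}(\zeta)-f_t(\zeta)=s_tK(\zeta,\xi_t)+o(1)$ along widths with bounded $f_0$. Since $f_0$ is tight, the error tends to $0$ in probability.

Given the hidden weights, $f_0$ is Gaussian with covariance $n^{1-2\beta}\langle x_0^L(\zeta),x_0^L(\zeta')\rangle$, so it converges in distribution on finite sets. As $\mathcal L'$ is continuous, the continuous mapping theorem gives (1). ∎

### A.7 Feature Learning and the Two-Step Test when $r=0$

Throughout this section the parametrization is stable, $r=0$, and the input is $\xi\ne0$. Let $\mathbf W[s]$ and $\mathbf W[s,\varepsilon]$ be the states after the indicated steps. Put
$$\mathbf P(s)=\begin{cases}\mathbf B(s)&\text{if the parametrization is lagged,}\\ \mathbf C(s)&\text{otherwise.}\end{cases}$$
By (3), $\mathbf W[s]$ is within $o(1)$ of $\mathbf P(s)$ for every $s$, including $s=0$. These states are regular by Lemmas A.5 and A.6.

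**Proof of Theorem 4.1.** Nontriviality gives $\mu=1$. Let $G^s=(G_l(\mathbf P(s)))_{l\in S}$, and define
$$\Gamma(s)=\lim_{n\to\infty}\|G^s-G^0\|^2 .$$
If the parametrization is not lagged, Lemma A.6 shows that the limit exists and vanishes exactly in the stated case.

If it is lagged, then $S$ contains both $\ell$ and $L+1$, so $|S|\ge2$. For $l\le L$ we have $G_l(\mathbf B(0))=0$, while $G_{L+1}$ is the same at $\mathbf B(0)$ and $\mathbf B(s)$. Hence, by Lemma A.5,
$$\Gamma(s)=\sum_{l\in S,\ l\le L}\lim\|G_l(\mathbf B(s))\|^2>0.$$

Now consider the three displacements
$$\mathbf W[s,\varepsilon]-\mathbf W[s],\qquad\mathbf W[s+\varepsilon]-\mathbf W[s],\qquad\mathbf W[\varepsilon]-\mathbf W_0 .$$
In layer $l$, the first equals $\varepsilon n^{-r_l}G_l(\mathbf W[s])$, and the other two equal $\varepsilon n^{-r_l}G_l(\mathbf W_0)$. Apply (5) to each. Then use Lemma A.4(2), at $\mathbf P(s)$ for the first two secant gradients and at $\mathbf P(0)$ for the third. Since $n^{-r_l}\to\mathbb 1(l\in S)$, we obtain
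$$\begin{aligned}
f[s,\varepsilon]-f[s]&=\varepsilon\big(\|G^s\|^2+o_\varepsilon(1)\big),\\
f[s+\varepsilon]-f[s]&=\varepsilon\big(\langle G^s,G^0\rangle+o_\varepsilon(1)\big),\\
f[\varepsilon]-f_0&=\varepsilon\big(\|G^0\|^2+o_\varepsilon(1)\big).
\end{aligned}$$
The first line minus twice the second plus the third is $\mathcal E(s,\varepsilon)=\varepsilon(\|G^s-G^0\|^2+o_\varepsilon(1))$. ∎

**Proof of Theorem 3.4.** Since $\beta\ge1$, we have $f_0\to0$. So the first step converges to $s=-\eta\mathcal L'(0,y_0)\ne0$, and $\mathbf W_1$ is within $o(1)$ of $\mathbf C(s)$ with $\xi=\xi_0$. By Lemmas A.4(1) and A.6,
$$\|x_1^l-x_0^l\|^2\to\mathbb E(X_1^l-X_0^l)^2>0 .$$
The prefeatures also move, since $X_1^l\ne X_0^l$ implies $H_1^l\ne H^l$. ∎

**Lemma A.9.** *A lagged stable parametrization with $r=0$ learns the features and prefeatures of every layer $l\in[\ell,L]$.*

*Proof.* Take steps $1$ and $\varepsilon$. The first changes the hidden vectors by $o(1)$. For the second, (4) and Lemma A.4 give
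$$\langle\overline{dx}^l,x_2^l-x_1^l\rangle=\langle\overline{dh}^l,h_2^l-h_1^l\rangle=\varepsilon\Big(\sum_{m\in S,\ m\le l}\|G_m(\mathbf B(1))\|^2+o_\varepsilon(1)\Big).\tag{10}$$
For small $\varepsilon>0$ this has a positive lower limit, by Lemma A.5. The norms of $\overline{dx}^l$ and $\overline{dh}^l$ are bounded, so Cauchy–Schwarz completes the proof. ∎

**Proof of Proposition 3.5.**

*The prefeature kernel.* In the lagged case, first take a step of size $1$. In both cases we are then within $o(1)$ of a state at which $\lim\|dh^\ell\|>0$. A step $\pm1$ changes the prefeature to $h^\ell\pm q_\ell\,dh^\ell+o(1)$. The two limiting squared norms exist and average to $q_\ell+q_\ell^2\lim\|dh^\ell\|^2>q_\ell$. At least one of them differs from $q_\ell$.

*(a)* In (10) with $l=L$, we have $\overline{dx}^L=v_2=(1+\varepsilon)x_0^L+o(1)$. So $\langle x_0^L,x_2^L-x_0^L\rangle$ has a positive lower limit. Now use
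$$\|x_2^L\|^2-\|x_0^L\|^2\ge2\langle x_0^L,x_2^L-x_0^L\rangle.$$

For (b) and (c) we may assume that the parametrization is not lagged, and use (6).

*(b)* Let $s\to\infty$. Then $H_1^\ell=H^\ell+sq_\ell\phi'(H^\ell)D^\ell$ tends to each of $\pm\infty$ with positive probability. So $\mathbb E(X_1^\ell)^2\to\infty$.

If $\mathbb E(X_1^{l-1})^2\to\infty$, the variance of $\hat H^l$ diverges. Given $(H^l,\hat H^l)$, the second term of $H_1^l$ is symmetric. Hence, for every $M$ and either sign,
$$\mathbb P(\pm H_1^l>M)\ge\tfrac12\,\mathbb P(\pm\hat H^l>M)\to\tfrac14 .$$
So $\mathbb E(X_1^l)^2\to\infty$. By induction, $\mathbb E(X_1^L)^2>q_{L+1}$ for large $s$.

*(c)* Put $k=\phi'(0)\ne0$, take $|\xi|=\delta$ and $s=1/\delta$, and let $\delta\to0$. If all $L^p$ norms of $Y$ are $O(\delta)$, then differentiability at $0$ and polynomial growth give
$$\mathbb E\phi(Y)^2=k^2\,\mathbb EY^2+o(\delta^2).\tag{11}$$
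Thus $q_l\asymp\delta^2$ and $q_{l+1}=k^2q_l+o(\delta^2)$. Continuity of $\phi'$ at $0$ shows that $\mathbb E(dH_0^l)^2\asymp1$, with all moments of $dH_0^l$ bounded.

The updates $s\,dh_0^l\otimes x_0^{l-1}$ therefore have limiting operator norm $O(1)$. So $\mathbb E(H_1^l)^2=O(\mathbb E(X_1^{l-1})^2)$, where we read $\mathbb E(X_1^0)^2$ as $\delta^2$. The two terms of $H_1^l$ in (6) are orthogonal, which gives
$$\mathbb E(H_1^l)^2=\mathbb E(X_1^{l-1})^2+\lambda_l^2\,\mathbb E(dH_0^l)^2 .\tag{12}$$
By induction on $l$, we get $\lambda_l=O(\delta)$, all $L^p$ norms of $H_1^l$ are $O(\delta)$, and (11) applies to $H_1^l$.

Since $\lambda_\ell=q_\ell/\delta\asymp\delta$, equation (12) gives $\mathbb E(H_1^\ell)^2\ge q_\ell+c_0\delta^2$ with $c_0>0$ independent of $\delta$. Alternating (11) and (12) carries a gap of order $\delta^2$ through the remaining layers. So $\mathbb E(X_1^L)^2>q_{L+1}$ for small $\delta$. ∎

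### A.8 Putting the Pieces Together

**Proof of Theorem 3.2.** Parts 1 and 2 are Proposition A.7.

For part 3, suppose $r_m>0$ for all $m\le l$. By stability the steps are bounded, so (3) and Lemma A.2 show that the first $l$ matrices move by $o(1)$. Lemma A.4(1) then shows that layer $l$ is fixed. Otherwise $r=0$ and $l\ge\ell$, and we apply Theorem 3.4 with its proof, or Lemma A.9.

For part 4, the "if" direction is Proposition A.8. Conversely, suppose that $r=0$, that we are not in the affine case with $|S|=1$, and that the parametrization is in kernel regime. Use the linear loss and one input $\xi\ne0$. By (1), the change of the output converges in distribution to the constant $K(\xi,\xi)\sum_ts_t$, and hence converges in probability. So $\mathcal E(1,\varepsilon)\to0$ in probability for every $\varepsilon$. But for small $\varepsilon>0$, Theorem 4.1 gives
$$\liminf_n\mathcal E(1,\varepsilon)\ge\varepsilon\,\Gamma(1)/2>0$$
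almost surely. This is a contradiction. ∎

**Proof of Corollary 3.3.** If $\phi$ is not affine, parts 3 and 4 of Theorem 3.2 identify feature learning with $r=0$ and kernel regime with $r>0$. Exactly one of these holds for a stable parametrization.

If $\phi$ is affine, take $c=0$ and
$$(a_1,b_1)=(-\tfrac12,\tfrac12),\qquad(a_l,b_l)=(1,-\tfrac12)\quad(2\le l\le L),\qquad(a_{L+1},b_{L+1})=(\tfrac32,-\tfrac12).$$
Then (2) holds, $r=0$, $\nu=1$ and $S=\{1\}$. By Theorem 3.2 this parametrization is stable and nontrivial, admits feature learning, and is in kernel regime. ∎
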